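# Tight Regret Bounds for Nash Social Welfare in Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of fair multi-agent bandits up to absolute constants. In this model, each pull of one of $k$ arms gives a random reward to each of $N$ agents, and a distribution over the arms is evaluated by the Nash social welfare (NSW) of the agents' expected rewards. Earlier work identified the exponent of the horizon $T$ for fixed $N$ and left the dependence on $k$ and $N$ open. We prove that, for all $N\ge2$ and $T\ge k\ge2$, the minimax regret is
$$\Theta\big((k^{1/M}-1)\,T^{1-1/M}\big),\qquad M=\min\{N,\ 2+\log(T/k)\}.$$
For large populations this equals $\Theta(T\log k/\log T)$, whereas the previous upper bound is vacuous once $N\ge\log T$. The characterization extends to arbitrary agent weights.

We also settle the original formulation of the model, in which welfare is the product of the expected rewards. Its minimax regret is $\Theta(\sqrt{kT})$, for any $N$, when rewards are independent across agents. Without independence it is $\Theta(\min\{T,\sqrt{NkT}\})$.

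## 1 Introduction

Many repeated decisions affect a whole population at once. A city that selects a transit schedule, for example, serves people with conflicting preferences and learns those preferences only through experience. Hossain, Micha, and Shah [HMS21] modeled such decisions as a multi-agent bandit. In each of $T$ rounds, an algorithm chooses a distribution over $k$ arms, pulls an arm drawn from it, and observes one reward for each of $N$ agents.

Maximizing the sum of the rewards can leave a minority with nothing. Distributions are therefore evaluated by Nash social welfare, the geometric mean of the agents' expected rewards, which is a standard compromise between fairness and efficiency [Mou04]. Regret is the total welfare lost relative to the best distribution.

The geometric mean is sensitive to agents whose rewards are very small, and such rewards are hard to learn. Zhang, Vuong, and Luo [ZVL24] quantified this difficulty. They proved an upper bound of $\widetilde O(k^{2/N}T^{1-1/N}+k)$ and, for $N\ge\log k$ and large $T$, a lower bound of $\widetilde\Omega(N^{-3}k^{1/N}T^{1-1/N})$. These bounds agree only in the exponent of $T$. Moreover, the upper bound is linear in $T$ once $N\ge\log T$, while the lower bound deteriorates as $N$ grows. They do not decide whether sublinear regret is possible uniformly over population sizes.

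A gap also remains for the objective originally used in [HMS21], the product of the expected rewards. For this objective, Jones, Nguyen, and Nguyen [JNN23] gave an efficient algorithm with regret $\widetilde O(\sqrt{NkT}+Nk)$. They gave a second algorithm, with no known efficient implementation, with regret $\widetilde O(\sqrt{kT}+N^2k)$. Both bounds are vacuous when $N\ge T/k$.

**Our Results and Techniques.** We close these gaps for expected regret, including the logarithmic factors.

| Objective | Previous upper bound | Minimax regret |
|---|---|---|
| NSW, $2\le N\le2+\log(T/k)$ | $\widetilde O(k^{2/N}T^{1-1/N}+k)$ | $\Theta\big(\min\{1,\frac{\log k}{N}\}\,k^{1/N}T^{1-1/N}\big)$ |
| NSW, $N>2+\log(T/k)$ | $O(T)$ | $\Theta(T\log k/\log T)$ |
| Product, independent agents | $\widetilde O(\min\{\sqrt{kT}+N^2k,\ \sqrt{NkT}+Nk\})$ | $\Theta(\sqrt{kT})$ |
| Product, arbitrary correlation | $\widetilde O(\sqrt{NkT}+Nk)$ | $\Theta(\min\{T,\sqrt{NkT}\})$ |

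The first two rows (Corollary 8) follow from a more general result. If agent $a$ has weight $w_a$ in the geometric mean, and $w(S)=\sum_{a\in S}w_a$, then the minimax regret has order
$$\mathcal R:=\sqrt{kT}+\max_{S\subseteq[N]}\big(k^{w(S)}-1\big)T^{1-w(S)}\tag{1}$$
(Theorems 1 and 2). The last two rows are Theorem 3.

Our starting point is the Nash confidence bound (NCB) algorithm of Barman, Khan, Maiti, and Sawarni [BKMS23]. It addresses a different question, fairness across the rounds of an ordinary bandit, and it distinguishes two cases. Once a mean can be estimated to small relative error, a confidence width proportional to the square root of the empirical mean controls the relative loss. Until then, randomization secures a $1/k$ fraction of the optimum ex ante. In the logarithm of a geometric mean, this costs only $\log k$ times the affected share of the population. Their improved algorithm lets the data determine how much randomization is used.

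In [BKMS23] the two cases occupy consecutive phases. In our problem they coexist in every round, because some agents' means may never become measurable. We handle both at once by maximizing the optimistic NSW plus a logarithmic barrier. The barrier acts as $k$ phantom agents, each of whom values a single arm, and their weight automatically scales inversely with the optimistic welfare. The optimality condition of this program is then used twice. It bounds the loss of the agents whose means cannot be estimated, and it limits each arm's contribution to the estimation error of the remaining agents. The analysis takes no union bound over agents or arms.

**Additional Related Work.** The closest work is [ZVL24], which already uses mean-dependent confidence widths in this model. Our Lemma 7 extends their hard instance from one agent with rare rewards to a group of such agents. Scaling widths by $T/(kn)$, for an arm with $n$ samples, is the idea by which MOSS removes logarithmic factors [AB09]. Barrier-regularized action selection is familiar from contextual bandits [AL99, FGMZ20], and [ZVL24] use a logarithmic barrier under full information. For the product objective, we take the linear bonus from [HMS21] and the idea of concentrating the sum of the agents' rewards from [JNN23].

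Fairness across rounds has been developed further for linear bandits [SPB23, SPC26] and generalized means [SDC26]. Welfare across agents has also been studied for item allocation [YKAI24], Lipschitz welfare functions [PFS26], dueling feedback [AG26], and networks of learners [WX26]. These works concern other feedback models or objectives.

## 2 Notation and Preliminaries

There are $N$ agents, $k\ge2$ arms, and $T\ge k$ rounds. Each pull of arm $i$ produces an independent sample from an unknown distribution on $[0,1]^N$ with mean $\mu_i=(\mu_{ia})_{a\in[N]}$. Unless stated otherwise, the coordinates of a sample may be arbitrarily correlated.

In round $t$, the algorithm uses its past observations to choose a distribution $p_t$ in the simplex $\Delta_k$. It pulls $I_t\sim p_t$ and observes the reward vector. For a matrix $v$ with rows $v_1,\dots,v_k$, write $v(p)=\sum_ip_iv_i$. The regret for a welfare function $f$ is
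$$R_T:=T\cdot\mathrm{OPT}-\mathbb E\sum_{t=1}^Tf(\mu(p_t)),\qquad \mathrm{OPT}:=\max_{p\in\Delta_k}f(\mu(p)).$$
The minimax regret is the infimum over algorithms of the supremum of $R_T$ over instances. Given known weights $w_a>0$ with sum one, our two welfare functions are
$$\mathrm{NSW}(x):=\prod_ax_a^{w_a}\qquad\text{and}\qquad\Pi(x):=\prod_ax_a.$$
Throughout, $q$ denotes a fixed optimal distribution. In upper bounds we assume $\mathrm{OPT}>0$, since otherwise the regret is zero.

For the analysis, an infinite sequence of samples is drawn in advance for every arm. Let $\widehat\mu_i(s)$ be the average of the first $s$ samples of arm $i$. Within a given round, $n_i$ is the number of earlier pulls of arm $i$, and $\widehat\mu_i=\widehat\mu_i(n_i)$. Define
$$\varepsilon:=k/T,\qquad B(s):=1+(\varepsilon s)^{-3/4}.$$
Logarithms are natural, $z_+=\max\{z,0\}$, and asymptotic notation hides only absolute constants. As in [JNN23, ZVL24], concave programs are taken to be solved exactly.

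## 3 The Phantom NCB Algorithm

Set
$$\kappa:=4+\log k,\qquad \rho:=\max\Big\{\sqrt\varepsilon,\ \max_{S\subseteq[N]}\varepsilon^{w(S)}\min\{1,\kappa w(S)\}\Big\},\qquad\lambda:=5\rho.$$
We have $(k^\alpha-1)T^{1-\alpha}=T\varepsilon^\alpha(1-k^{-\alpha})$ and $1-k^{-\alpha}=\Theta(\min\{1,\kappa\alpha\})$. Hence $\lambda T=\Theta(\mathcal R)$.

For every arm and agent, the algorithm maintains the confidence bound
$$U_{ia}:=\min\Big\{1,\ \big(\sqrt{\widehat\mu_{ia}}+\sqrt\varepsilon\,B(n_i)\big)^2\Big\}\in[\varepsilon,1].\tag{2}$$
Expanding the square exhibits a term proportional to $\sqrt{\widehat\mu_{ia}}$, as in the NCB index.

> **Algorithm 1: Phantom NCB**
>
> **Input:** $k$, $T$, and the weights $w$.
>
> *Phase I.* Pull every arm once.
>
> *Phase II.* In each remaining round:
> 1. Compute $U$ from (2).
> 2. Let $p_t$ maximize the concave function $\ \mathrm{NSW}(U(p))+\frac\lambda k\sum_i\log p_i\ $ over $\Delta_k$.
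> 3. Pull $I_t\sim p_t$, and update its count and empirical mean.

Our main upper bound is the following.

**Theorem 1.** *For all $N$, all weights $w$, and all $T\ge k\ge2$, the NSW regret of Algorithm 1 is $O(\mathcal R)$ on every instance, where $\mathcal R$ is defined in (1).*

### 3.1 Regret Analysis

We control estimation errors through moments, because a simultaneous confidence event would introduce a dependence on $N$. Call a nonnegative random sequence $(V(s))_{s\ge1}$ *regular* if, for an absolute constant $A$,
$$\mathbb E\sup_{s\ge r}V(s)^8\le A(\varepsilon r)^{-4}\qquad\text{for all real }r>0.$$
The next two lemmas are proved in Appendix A.

**Lemma 1.** *For every arm $i$ and agent $a$, the sequence $V_{ia}(s):=\big|\sqrt{\widehat\mu_{ia}(s)}-\sqrt{\mu_{ia}}\big|/\sqrt\varepsilon$ is regular, with $A=48$.*

**Lemma 2.** *(i) If $V$ is regular, then $Z:=\sup_s(V(s)-B(s))_+$ satisfies $\mathbb EZ^2=O(1)$.*

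*(ii) Let $V_1,\dots,V_k$ be regular, with $V_i(s)$ determined by the first $s$ samples of arm $i$. Then every algorithm satisfies*
$$\mathbb E\sum_t\sum_ip_{t,i}\big(B(n_i)+V_i(n_i)\big)^{8/7}=O(T),$$
*where $t$ ranges over the rounds in which all counts are positive.*

The bounds $U$ need not dominate $\mu$. We therefore work with the entrywise minimum $\mu':=\min\{\mu,U\}$ and proceed in three steps.

- Lemma 3: If welfare is large compared with $\lambda$, the agents with very small utilities have small total weight.
- Lemma 4: Replacing $\mu$ by $\mu'$ lowers the welfare of $q$ by $O(\lambda)$ in expectation.
- Lemma 5: Under $\mu'$, the chosen distribution is nearly as good as $q$.

The proofs of Lemmas 3 and 4 are in Appendix B. Write $L_a:=\min\{\kappa,1/w_a\}$, and note that $L_a\ge1$.

**Lemma 3.** *Let $y\in(0,1]^N$, and suppose that $\gamma:=\lambda/\mathrm{NSW}(y)\le1$. Then the set $P:=\{a:y_a<\varepsilon L_a^2/\gamma^2\}$ satisfies $w(P)\le\gamma/\kappa$.*

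**Lemma 4.** *In every round of Phase II, $\ \mathrm{OPT}-\mathbb E[\mathrm{NSW}(\mu'(q))]=O(\lambda)$.*

**Lemma 5.** *Fix a round of Phase II, and let $p$ be the chosen distribution. Define*
$$D_{ia}:=\frac{\sqrt{U_{ia}}-\sqrt{\mu'_{ia}}}{\sqrt\varepsilon},\qquad D_i:=\Big(\sum_aw_aD_{ia}^2\Big)^{1/2},\qquad H:=1+6\sum_ip_iD_i.$$
*Then $\ \mathrm{NSW}(\mu'(q))-\mathrm{NSW}(\mu'(p))\le14\lambda H^{8/7}$.*

*Proof.* Write $x=\mu'(p)$, $x^\circ=\mu'(q)$, $y=U(p)$, and $y^\circ=U(q)$. The barrier gives $p$ full support. Since $\mathrm{OPT}>0$ and $U\ge\varepsilon$, all four vectors are positive. Let $F=\mathrm{NSW}(y)$ and $\gamma=\lambda/F$.

At the maximizer, all partial derivatives of the objective are equal, and their $p$-average is $F+\lambda$. Dividing by $F$ gives
$$\sum_aw_a\frac{U_{ia}}{y_a}+\frac{\gamma}{kp_i}=1+\gamma\qquad\text{for every arm }i.\tag{3}$$
Set $r=\frac1k\sum_iq_i/p_i$. Averaging (3) under $q$ yields
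$$\sum_aw_a\frac{y^\circ_a}{y_a}=1+\gamma-\gamma r.\tag{4}$$
By monotonicity, the weighted AM-GM inequality, and (4),
$$\mathrm{NSW}(x^\circ)\le\mathrm{NSW}(y^\circ)\le F(1+\gamma)=F+\lambda.\tag{5}$$
If $\gamma H\ge1$, then $F+\lambda\le\lambda(H+1)$ and the lemma follows. From now on assume $\gamma H<1$. In particular $\gamma<1$, so Lemma 3 applies to $y$. Let $P$ be the set defined there.

*Relative errors outside $P$.* Let $\delta_a=1-x_a/y_a\in[0,1)$. Since $U_{ia}-\mu'_{ia}\le2\sqrt{\varepsilon U_{ia}}\,D_{ia}$, we have
$$\delta_a\le2\sqrt{\frac{\varepsilon}{y_a}}\ \sum_ip_i\sqrt{\frac{U_{ia}}{y_a}}\,D_{ia}.$$
Every $a\notin P$ satisfies $L_a\sqrt{\varepsilon/y_a}\le\gamma$. For each arm, apply the Cauchy-Schwarz inequality over the agents and then (3):
$$\sum_{a\notin P}w_aL_a\delta_a\le2\gamma\sum_ip_i\sum_aw_a\sqrt{\frac{U_{ia}}{y_a}}\,D_{ia}\le2\gamma\sqrt{1+\gamma}\sum_ip_iD_i\le\frac{\gamma(H-1)}2.\tag{6}$$

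Let $Q=\{a\notin P:\delta_a>1/2\}$. Since $w_aL_a=\min\{1,\kappa w_a\}$, inequality (6) gives
$$\sum_{a\in Q}\min\{1,\kappa w_a\}\le\gamma(H-1)<1.$$
Every minimum in this sum therefore equals $\kappa w_a$, and $w(Q)\le\gamma(H-1)/\kappa$. By Lemma 3, the set $S=P\cup Q$ has weight
$$\alpha:=w(S)\le\gamma H/\kappa.\tag{7}$$

*Agents outside $S$.* These agents have $\delta_a\le1/2$. Therefore
$$\log\frac{x_a^\circ}{x_a}\le\log\frac{y_a^\circ}{y_a}-\log(1-\delta_a)\le\frac{y_a^\circ}{y_a}-1+2\delta_a.$$
Summing, and using (4), (6), and $L_a\ge1$, we obtain
$$\sum_{a\notin S}w_a\log\frac{x_a^\circ}{x_a}\le(1+\gamma-\gamma r)-(1-\alpha)+\gamma(H-1)=\gamma H+\alpha-\gamma r.\tag{8}$$

*Agents in $S$.* For these agents we use no estimates. Since $q_i\le kr\,p_i$ for all $i$, every agent satisfies $x_a^\circ\le kr\,x_a$. The agents in $S$ thus add at most $\alpha\log(kr)$ to the sum in (8).

Now $kr\ge1$, and $\log z\le z-1$ gives $1+\log(kr)\le\log k+\log H+r/H$. By (7),
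$$\alpha\big(1+\log(kr)\big)\le\gamma H+\gamma H\log H+\gamma r.$$
The last term cancels the term $-\gamma r$ in (8), which came from the barrier. Hence
$$\log\frac{\mathrm{NSW}(x^\circ)}{\mathrm{NSW}(x)}\le\gamma H(2+\log H)\le7\gamma H^{8/7},$$
where we used $\log H\le7(H^{1/7}-1)$. Finally, (5) gives $\mathrm{NSW}(x^\circ)\le2\lambda/\gamma$. The lemma follows from the inequality $u-v\le u\log(u/v)$, valid for all $u,v>0$. ∎

### 3.2 Proof of Theorem 1

Phase I contributes at most $k\le\sqrt{kT}$ to the regret.

For Phase II, define $V_i(s)=(\sum_aw_aV_{ia}(s)^2)^{1/2}$. Jensen's inequality gives $V_i(s)^8\le\sum_aw_aV_{ia}(s)^8$, so $V_i$ is regular by Lemma 1.

By (2), we have $0\le D_{ia}\le B(n_i)+V_{ia}(n_i)$. Minkowski's inequality then gives $D_i\le B(n_i)+V_i(n_i)$. Since $B\ge1$, convexity implies
$$H^{8/7}\le7^{8/7}\sum_ip_{t,i}\big(B(n_i)+V_i(n_i)\big)^{8/7}.$$

Because $\mu'\le\mu$, the regret of round $t$ is at most
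$$\big[\mathrm{OPT}-\mathrm{NSW}(\mu'(q))\big]+\big[\mathrm{NSW}(\mu'(q))-\mathrm{NSW}(\mu'(p_t))\big].$$
Sum over the rounds and take expectations. The first bracket contributes $O(\lambda T)$ by Lemma 4. The second contributes $O(\lambda T)$ by Lemma 5 and Lemma 2(ii). Since $\lambda T=O(\mathcal R)$, the theorem follows. ∎

**Remark 1.** The horizon need not be known. Write $\rho(W)$ for the value of $\rho$ at horizon $W\ge k$. Sets of weight above $1/2$ do not affect this value, so $\sqrt W\rho(W)$ is nondecreasing in $W$, while $\rho(W)$ is nonincreasing. Restart Algorithm 1 on windows of lengths $k,2k,4k,\dots$. Every window begun by round $T$ has length at most $2T$, and a geometric sum bounds the regret by $O(T\rho(2T))=O(\mathcal R)$.

## 4 Matching Lower Bounds

This section shows that both terms of (1) are necessary.

**Theorem 2.** *For all $N$, all weights $w$, and all $T\ge k\ge2$, every algorithm has NSW regret $\Omega(\mathcal R)$ on some instance.*

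### 4.1 Two Families of Instances

The first family adapts the classical argument of [ACFS02]. We state it for the product objective so that it can also be used in Section 5. Let $T_j$ denote the total number of pulls of arm $j$.

**Lemma 6.** *Let $\nu\in[N]$. For the objective $\Pi$, every algorithm has regret at least $\frac1{64}\min\{T,\sqrt{\nu kT}\}$ on some instance in which $\nu$ agents share one Bernoulli reward and all other agents always receive $1$.*

*Proof.* Let $h=1/(4\nu)$ and $d=\min\{1,\frac12\sqrt{\nu\varepsilon}\}$. In instance $0$, the shared reward is zero with probability $2h$ on every arm. Instance $j$ lowers this probability to $(2-d)h$ on arm $j$ alone.

In instance $j$, the welfare of $p$ is $(1-2h+dhp_j)^\nu$. Its derivative in $p_j$ is at least $\nu dh(1-2h)^{\nu-1}\ge d/8$. The regret is therefore at least $\frac d8(T-\mathbb E_jT_j)$.

Choose $j$ with $\mathbb E_0T_j\le T/k$. For Bernoulli laws, $\mathrm{KL}(u,v)\le(u-v)^2/(v(1-v))$, so one pull of arm $j$ contributes divergence at most $d^2/(2\nu)$. The chain rule and Pinsker's inequality [LS20, Chapters 14–15] give
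$$\mathbb E_jT_j\le\frac Tk+T\sqrt{\frac{Td^2}{4\nu k}}\le\frac{3T}4.$$
Thus the regret is at least $dT/32$. ∎

The second family hides the only arm that is useful to a group $S$.

**Lemma 7.** *For every nonempty $S\subseteq[N]$, with $\alpha=w(S)$, every algorithm has NSW regret at least $\frac1{360}(k^\alpha-1)T^{1-\alpha}$ on some instance.*

*Proof.* Let $\delta=\varepsilon/12$. Agents outside $S$ always receive $1$. In instance $j$, the agents in $S$ share a Bernoulli reward of mean $\delta$ on arm $j$, and they receive $0$ on all other arms. The regret of a distribution $p$ is then $\delta^\alpha(1-p_j^\alpha)\ge0$.

Fix the algorithm's randomness, including the randomness used to draw arms. Consider the *null run*, in which the agents in $S$ always receive $0$. Call arm $j$ *neglected* if, in this run,
$$\sum_tp_{t,j}\le\frac{3T}{2k}\qquad\text{and}\qquad T_j\le\frac{6T}k.$$
At most $2k/3$ arms violate the first condition, and at most $k/6$ violate the second. So at least $k/6$ arms are neglected.

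For a neglected arm $j$, the run on instance $j$ coincides with the null run with probability $(1-\delta)^{T_j}\ge1/2$. In that event, concavity of $z^\alpha$ shows that the regret is at least
$$\delta^\alpha T\Big(1-\Big(\frac3{2k}\Big)^\alpha\Big)\ge\delta^\alpha T\big(1-k^{-2\alpha/5}\big)\ge\frac{\varepsilon^\alpha}{12}\cdot\frac25\,T\,(1-k^{-\alpha}).$$
Here we used $k^{3/5}\ge3/2$ and the concavity of $1-e^{-z}$. Averaging over a uniformly random $j$ and over the algorithm's randomness proves the bound. ∎

### 4.2 Proof of Theorem 2

If one reward is copied to all agents, NSW equals their common expected reward. Lemma 6 for a single agent therefore gives a lower bound of $\sqrt{kT}/64$. Lemma 7, applied to a maximizing set in (1), gives a constant multiple of the second term of $\mathcal R$. The larger of the two bounds is $\Omega(\mathcal R)$. ∎

For equal weights, the maximum in (1) can be evaluated explicitly. The calculation is in Appendix C.

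**Corollary 8.** *Let $N\ge2$, $w_a=1/N$, and $M=\min\{N,2+\log(T/k)\}$. The minimax NSW regret is $\Theta\big((k^{1/M}-1)T^{1-1/M}\big)$. When $N>2+\log(T/k)$, this is $\Theta(T\log k/\log T)$.*

**Remark 2.** When $N\le2+\log(T/k)$, the lower bound in Corollary 8 uses a singleton $S$. It therefore holds even if rewards are independent across agents. For larger populations, the hard group makes up roughly a $1/M$ fraction of the agents, and its members' rewards are correlated.

## 5 Tight Guarantees for the Product Objective

We now take $f=\Pi$. Set $\nu=1$ for the class of instances in which the coordinates of each sample are independent. Set $\nu=N$ for the class of all instances.

Let $\beta:=\sqrt{\nu\varepsilon}$. We may assume $\beta\le1$, since otherwise the upper bound we seek is trivial. Define
$$s_0:=\lceil\beta/\varepsilon\rceil,\qquad b_i:=5\beta B(n_i)^{8/7},\qquad J(p):=\Pi(\widehat\mu(p))+\langle p,b\rangle.$$
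Then $s_0\ge\nu$ and $ks_0\le2\beta T$. Also, $n_i\ge s_0$ implies $B(n_i)\le2\beta^{-3/4}$, and hence $b_i\le12$.

The index $J$ need not be concave. We maximize it approximately using the identity $z=\max_{\theta>0}\theta(1+\log(z/\theta))$ for $z>0$. Each fixed $\theta$ gives a concave program.

> **Algorithm 2: Optimism for the Nash Product**
>
> **Input:** $k$, $T$, and $\nu$.
>
> *Phase I.* Pull every arm $s_0$ times, stopping if the horizon is reached.
>
> *Phase II.* In each remaining round:
> 1. Let $p'$ be the point mass on an arm with the largest $b_i$.
> 2. If $\Pi(\widehat\mu(\cdot))$ is identically zero, set $p''=p'$. Otherwise, let $(\theta,p'')$ maximize $\ \theta\big(1+\log(\Pi(\widehat\mu(p))/\theta)\big)+\langle p,b\rangle\ $ over $\theta\in\{1/T,2/T,\dots,1\}$ and $p\in\Delta_k$.
> 3. Let $p_t$ be whichever of $p'$ and $p''$ has the larger index $J$.
> 4. Pull $I_t\sim p_t$, and update its count and empirical mean.

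**Theorem 3.** *For all $N$ and $T\ge k\ge2$, the minimax regret for $\Pi$ is $\Theta(\min\{T,\sqrt{\nu kT}\})$ in each of the two classes. Algorithm 2 attains this bound and solves at most $T$ concave programs per round.*

### 5.1 Regret Analysis

Define the *shortfall* of a vector $x$ by $m(x):=\sum_a(1-x_a)$, and write $m_i=m(\mu_i)$. We measure the error of each arm relative to its shortfall:
$$\eta_i(s):=\max\left\{\frac{|m(\widehat\mu_i(s))-m_i|}{(1+m_i)^{1/2}},\ \frac{\|\widehat\mu_i(s)-\mu_i\|_8}{(1+m_i)^{1/8}}\right\}.$$
Within a round, write $\eta_i=\eta_i(n_i)$ and $\widehat m_i=m(\widehat\mu_i)$. For $p\in\Delta_k$ and $z\in\mathbb R^k$, let $[z]_p:=(\sum_ip_i|z_i|^{8/7})^{7/8}$.

Three facts are needed; their proofs are in Appendix D.

- Lemma 9: The normalized errors depend on the population only through $\nu$.
- Lemma 10: These errors control the change in welfare.
- Lemma 11: Neither $q$ nor the algorithm uses an arm whose shortfall is much larger than the reciprocal of the welfare.

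**Lemma 9.** *For every integer $r\ge\nu$, we have $\mathbb E\sup_{s\ge r}\eta_i(s)^8=O((\nu/r)^4)$.*

**Lemma 10.** *Let $p\in\Delta_k$, and let $y,y'$ be $\mu(p),\widehat\mu(p)$ in either order. Then*
$$\Pi(y)-\Pi(y')\le\Pi(y)\sum_ip_i\eta_i\sqrt{1+m_i}+3[\eta]_p.$$

**Lemma 11.** *Every arm in the support of $q$ satisfies $\mathrm{OPT}\cdot m_i\le1$. In Phase II, we have $J(p_t)\ge J(q)-1/T$, and every arm in the support of $p_t$ satisfies $\Pi(\widehat\mu(p_t))\,\widehat m_i\le25$.*

### 5.2 Proof of Theorem 3

The lower bounds follow from Lemma 6. For $\nu=1$, its instances have independent coordinates.

For the upper bound, Phase I costs at most $ks_0\le2\beta T$. Set $V_i(s)=\eta_i(s)/\beta$ for $s\ge s_0$, and $V_i(s)=0$ otherwise. These sequences are regular by Lemma 9. Let $Z_i=\sup_s(V_i(s)-B(s))_+$.

Fix a round of Phase II. Write $p=p_t$, $B_i=B(n_i)$, and $V_i=V_i(n_i)$. On the support of $q$, Lemma 11 gives $\mathrm{OPT}\sqrt{1+m_i}\le\sqrt2$. By Lemma 10, Minkowski's inequality, and $B_i\ge1$,
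$$\mathrm{OPT}-\Pi(\widehat\mu(q))\le5[\eta]_q\le5\beta\big([B]_q+[Z]_q\big)\le\langle q,b\rangle+5\beta[Z]_q.$$
Since $J(p)\ge J(q)-1/T$, it follows that
$$\mathrm{OPT}\le\Pi(\widehat\mu(p))+\langle p,b\rangle+\frac1T+5\beta[Z]_q.\tag{9}$$

The definition of $\eta_i$ implies $\sqrt{1+m_i}\le\sqrt{1+\widehat m_i}+\eta_i$. On the support of $p$, Lemma 11 therefore gives $\Pi(\widehat\mu(p))\sqrt{1+m_i}\le\sqrt{26}+\eta_i$. Apply Lemma 10 again, and use $\eta_i^2\le\eta_i+\eta_i^8$:
$$\Pi(\widehat\mu(p))-\Pi(\mu(p))\le10[\eta]_p+\sum_ip_i\eta_i^8.\tag{10}$$
Also, $[\eta]_p\le\beta[B+V]_p\le\beta\sum_ip_i(B_i+V_i)^{8/7}$. By (9) and (10), the regret of the round is at most
$$\frac1T+5\beta[Z]_q+15\beta\sum_ip_i(B_i+V_i)^{8/7}+\sum_ip_i\eta_i^8.$$

Sum over the rounds and take expectations. The first term contributes at most $1$. The second contributes $O(\beta T)$, because $\mathbb E\,[Z]_q\le(\sum_iq_i\mathbb EZ_i^2)^{1/2}=O(1)$ by Lemma 2(i). The third contributes $O(\beta T)$ by Lemma 2(ii).

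The fourth term contributes $\mathbb E\sum_t\eta_{I_t}^8$. Each arm is pulled at most once at each value of its count, so Lemma 9 bounds this by
$$O\Big(k\sum_{s\ge s_0}(\nu/s)^4\Big)=O(ks_0)=O(\beta T).$$
Since $\beta T=\sqrt{\nu kT}$, the theorem follows. ∎

## 6 Conclusion and Future Work

We have characterized the worst-case regret of both standard Nash objectives in multi-agent bandits. For the geometric mean, the difficulty comes from groups whose rewards are too rare to observe, and the minimax rate stops changing once there are about $\log(T/k)$ agents. For the product, the number of agents matters only when their rewards are correlated.

Several questions remain. Our NSW lower bound for large populations uses correlated rewards, and we have not determined the rate under independence for all $N$. It would also be useful to obtain tight bounds for generalized means, uniformly as the exponent approaches zero, and to extend the phantom-agent argument to contextual bandits and Markov decision processes.

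## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Drop the indices $i,a$. The case $\mu=0$ is trivial, so assume $\mu>0$. For a reward $X\in[0,1]$ and any real $\theta$, convexity gives $\mathbb Ee^{\theta X}\le\exp(\mu(e^\theta-1))$. Hence
$$Y_s=\exp\big(\theta s\widehat\mu(s)-s\mu(e^\theta-1)\big)$$
is a nonnegative supermartingale with $Y_0=1$.

Fix $v>0$ and take $\theta=\log(v/\mu)$. If $v$ lies between $\mu$ and $\widehat\mu(s)$, then
$$\log Y_s\ge s\big(v\log(v/\mu)-v+\mu\big)\ge s(\sqrt v-\sqrt\mu)^2,$$
where the last step uses $\log(v/\mu)\ge2(1-\sqrt{\mu/v})$.

Ville's inequality states that $\mathbb P\{\sup_sY_s\ge c\}\le1/c$. For $z>0$, apply it with $\sqrt v=\sqrt\mu+z$, and also with $\sqrt v=\sqrt\mu-z$ when this is positive. We obtain
$$\mathbb P\Big\{\sup_{s\ge r}\big|\sqrt{\widehat\mu(s)}-\sqrt\mu\big|>z\Big\}\le2e^{-rz^2}.$$
The eighth moment of the supremum is thus at most $\int_0^\infty16z^7e^{-rz^2}dz=48/r^4$. ∎

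**Proof of Lemma 2.** (i) The range $\varepsilon s\ge1$ contributes at most $\mathbb E\sup_{s\ge1/\varepsilon}V(s)^2\le A^{1/4}$ to $\mathbb EZ^2$.

For an integer $j\ge0$, consider the range $2^{-j-1}\le\varepsilon s<2^{-j}$. There we have $B(s)\ge2^{3j/4}$. Since $(V-B)_+^2\le V^8/B^6$, this range contributes at most
$$A\,2^{4(j+1)}\,2^{-9j/2}=16A\,2^{-j/2}.$$
These bounds sum to $O(1)$.

(ii) The quantities $B(n_i)+V_i(n_i)$ are determined before $I_t$ is drawn. The expectation in the lemma therefore equals $\mathbb E\sum_t(B(n_{I_t})+V_{I_t}(n_{I_t}))^{8/7}$. Each pair $(i,s)$ occurs as $(I_t,n_{I_t})$ at most once.

If $\varepsilon s\le1$, the $L^8$ norm of $B(s)+V_i(s)$ is at most $(2+A^{1/8})(\varepsilon s)^{-3/4}$. Such pairs contribute
$$O\Big(k\sum_{s\le1/\varepsilon}(\varepsilon s)^{-6/7}\Big)=O(k/\varepsilon).$$
If $\varepsilon s>1$, then $B(s)\le2$, so $(B(s)+V_i(s))^{8/7}\le4+4V_i(s)^8$. Such pairs contribute at most
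$$4T+4Ak\sum_{s>1/\varepsilon}(\varepsilon s)^{-4}=4T+O(k/\varepsilon).$$
Since $k/\varepsilon=T$, the claim follows. ∎

## B Missing Proofs from Section 3.1

**Proof of Lemma 3.** Let $F=\mathrm{NSW}(y)=5\rho/\gamma$. Every set $S$ satisfies $F\le\prod_{a\in S}y_a^{w_a}$. We also use $\alpha^{-2\alpha}\le e^{2/e}<2.1$ for all $\alpha>0$.

Suppose first that some $a\in P$ has weight $\alpha=w_a\ge1/\kappa$. Then $y_a<\varepsilon/(\alpha\gamma)^2$, and there are two cases.

- If $\alpha\ge1/2$, then $F\le\sqrt{y_a}<2\sqrt\varepsilon/\gamma\le2\rho/\gamma$.
- If $\alpha<1/2$, then $\varepsilon^\alpha\le\rho$ because $\kappa\alpha\ge1$. Hence $F<\varepsilon^\alpha\alpha^{-2\alpha}\gamma^{-2\alpha}\le2.1\rho/\gamma$.

Both cases contradict $F=5\rho/\gamma$. So every $a\in P$ has $w_a<1/\kappa$ and $L_a=\kappa$.

Now suppose $w(P)>\gamma/\kappa$. Choose an inclusion-minimal $S\subseteq P$ whose weight $\alpha$ exceeds $\gamma/\kappa$. Minimality gives $\alpha\le2/\kappa\le1/2$. Since $\alpha\kappa/\gamma>1$ and $\alpha\kappa\le2\min\{1,\alpha\kappa\}$,
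$$F<\varepsilon^\alpha\Big(\frac\kappa\gamma\Big)^{2\alpha}=\varepsilon^\alpha\alpha^{-2\alpha}\Big(\frac{\alpha\kappa}\gamma\Big)^{2\alpha}\le2.1\,\varepsilon^\alpha\frac{\alpha\kappa}\gamma\le\frac{4.2\rho}\gamma.$$
This is again a contradiction. ∎

**Proof of Lemma 4.** The claim is immediate if $\mathrm{OPT}\le\lambda$. Assume that $\gamma:=\lambda/\mathrm{OPT}<1$, and let $Z_{ia}=\sup_s(V_{ia}(s)-B(s))_+$.

We first show that every entry with $\mu_{ia}>0$ satisfies
$$\log\frac{\mu_{ia}}{\mu'_{ia}}\le2Z_{ia}(1+Z_{ia})\min\Big\{1,\sqrt{\varepsilon/\mu_{ia}}\Big\}.\tag{11}$$
The left side is zero unless $\mu_{ia}>U_{ia}$. In that case $\varepsilon\le U_{ia}<\mu_{ia}\le1$, and (2) gives $\sqrt{\mu_{ia}}\le\sqrt{U_{ia}}+\sqrt\varepsilon Z_{ia}$. Thus $z=\sqrt{\mu_{ia}/U_{ia}}$ satisfies
$$z\le1+Z_{ia}\qquad\text{and}\qquad z-1\le Z_{ia}\,z\sqrt{\varepsilon/\mu_{ia}}.$$
Since $\log z^2\le2(z-1)$, inequality (11) follows.

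Write $x^*=\mu(q)$ and $x^\circ=\mu'(q)$. For a fixed agent $a$, the numbers $\pi_i=q_i\mu_{ia}/x_a^*$ form a deterministic probability vector. By Jensen's inequality,
$$\log\frac{x_a^*}{x_a^\circ}\le\sum_{i:\pi_i>0}\pi_i\log\frac{\mu_{ia}}{\mu'_{ia}},\qquad \sum_{i:\pi_i>0}\frac{\pi_i}{\sqrt{\mu_{ia}}}=\frac{\sum_iq_i\sqrt{\mu_{ia}}}{x_a^*}\le\frac1{\sqrt{x_a^*}}.$$
Together with (11) and Lemmas 1 and 2(i), these inequalities give
$$\mathbb E\log\frac{x_a^*}{x_a^\circ}=O\Big(\min\big\{1,\sqrt{\varepsilon/x_a^*}\big\}\Big).$$

Apply Lemma 3 to $x^*$. The resulting set $P$ has weight at most $\gamma$, and every other agent has $\sqrt{\varepsilon/x_a^*}\le\gamma$. Consequently,
$$\mathrm{OPT}-\mathbb E[\mathrm{NSW}(x^\circ)]\le\mathrm{OPT}\sum_aw_a\,\mathbb E\log\frac{x_a^*}{x_a^\circ}=O(\gamma\,\mathrm{OPT})=O(\lambda).\qquad∎$$

## C Proof of Corollary 8

Let $\ell=\log(T/k)$ and $g(\alpha)=\varepsilon^\alpha(1-k^{-\alpha})$. Then $\mathcal R/T=\sqrt\varepsilon+\max_{j\in[N]}g(j/N)$. We must show that this is $\Theta(g(1/M))$.

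Consider $\alpha=z/M$ with $1\le z\le M$. Concavity of $1-k^{-\alpha}$ and the bound $\ell\ge M-2$ give
$$\frac{g(\alpha)}{g(1/M)}\le z\,e^{-(z-1)\ell/M}\le e^2\,z\,e^{-(z-1)}\le e^2.$$
In particular, $\sqrt\varepsilon\le4g(1/2)=O(g(1/M))$. If $M=N$, this covers every $j$, and $j=1$ gives the matching lower bound.

Otherwise $M=2+\ell<N$, and $\varepsilon^\alpha\in[e^{-2},1]$ for all $\alpha\le2/M$. Since $1-k^{-\alpha}$ is increasing, we have $g(\alpha)\le e^2g(1/M)$ for $\alpha\le1/M$. Likewise, $g(\alpha)\ge e^{-2}g(1/M)$ on $[1/M,2/M]$, and this interval contains some $j/N$. Finally, in this case,
$$g(1/M)=\Theta\Big(\min\Big\{1,\frac{\log k}{2+\ell}\Big\}\Big)=\Theta\Big(\frac{\log k}{\log k+\ell}\Big)=\Theta\Big(\frac{\log k}{\log T}\Big).\qquad∎$$

## D Missing Proofs from Section 5.1

**Proof of Lemma 9.** We use the following case of Rosenthal's inequality [Ros70]. A sum of independent centered variables, each at most $1$ in absolute value and with total variance at most $v$, has eighth moment $O(v+v^4)$.

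Let $u=r/\nu\ge1$. The quantity $u\,(m(\widehat\mu_i(r))-m_i)$ is such a sum, with $v=um_i$. For independent agents, it has one term for each sample and agent. In the general class, it has one term for each sample $X$, namely the centered version of $m(X)/N$. In both cases, each uncentered term lies in $[0,1]$, so its variance is at most its mean. Therefore
$$\mathbb E|m(\widehat\mu_i(r))-m_i|^8=O\big((1+m_i)^4/u^4\big).$$
For a single agent, take $v=r(1-\mu_{ia})$ to obtain $\mathbb E|\widehat\mu_{ia}(r)-\mu_{ia}|^8=O((1-\mu_{ia})/r^4)$. Summing over agents gives $\mathbb E\|\widehat\mu_i(r)-\mu_i\|_8^8=O(m_i/r^4)$. Hence $\mathbb E\eta_i(r)^8=O((\nu/r)^4)$.

Sample averages form a reverse martingale, and $\eta_i(s)$ is a fixed norm of $\widehat\mu_i(s)-\mu_i$. Doob's maximal inequality thus gives $\mathbb E\sup_{s\ge r}\eta_i(s)^8\le(8/7)^8\,\mathbb E\eta_i(r)^8$. ∎

**Proof of Lemma 10.** Let $\underline m_i=\min\{m_i,\widehat m_i\}$. We first note that
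$$\|\widehat\mu_i-\mu_i\|_\infty\le2\eta_i(1+\underline m_i)^{1/8}.\tag{12}$$
If $\eta_i>1/2$, this holds because the left side is at most $1$. Otherwise $|\widehat m_i-m_i|\le(1+m_i)/2$. Then $1+m_i\le2(1+\underline m_i)$, and (12) follows from the definition of $\eta_i$.

We may assume $\Pi(y)>\Pi(y')$. Let $d=y-y'$ and $z=z(\tau)=y-\tau d$ for $\tau\in[0,1]$. Since $m$ is affine, $m(z)\ge\sum_ip_i\underline m_i$. By (12) and Hölder's inequality,
$$\|d\|_\infty\le2[\eta]_p(1+m(z))^{1/8}\le2[\eta]_p\,e^{m(z)/8}.$$

Let $\tau_0$ be the largest $\tau$ with $\Pi(z(\tau))=\Pi(y)$. On $[\tau_0,1]$ we have $\Pi(z)\le\Pi(y)$. Using $\prod_{c\ne a}z_c\le e^{1-m(z)}$, we obtain on this interval
$$\begin{aligned}-\frac{\mathrm d}{\mathrm d\tau}\Pi(z)&=\Pi(z)\sum_ad_a+\sum_ad_a(1-z_a)\prod_{c\ne a}z_c\\&\le\Pi(y)\Big|\sum_ad_a\Big|+2[\eta]_p\,m(z)\,e^{1-7m(z)/8}.\end{aligned}$$
Now $|\sum_ad_a|\le\sum_ip_i\eta_i\sqrt{1+m_i}$, and $me^{1-7m/8}\le8/7$ for all $m\ge0$. Integrating over $[\tau_0,1]$ proves the lemma. ∎

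**Proof of Lemma 11.** Let $v\in[0,1]^{k\times N}$, let $c\in\mathbb R^k$ be nonnegative, and let $\theta>0$. Suppose that $p$ maximizes $\theta\log\Pi(v(p))+\langle p,c\rangle$ and that $y=v(p)$ is positive. On the support of $p$, each partial derivative equals the $p$-average of the partial derivatives:
$$\theta\sum_a\frac{v_{ia}}{y_a}+c_i=\theta N+\langle p,c\rangle.$$
Consequently,
$$m(v_i)\le\sum_a\frac{1-v_{ia}}{y_a}\le\sum_a\frac{1-y_a}{y_a}+\frac{c_i}\theta.$$
The quantity $\Pi(y)\sum_a(1-y_a)/y_a$ is the probability of exactly one failure among independent trials with success probabilities $y_a$. It is at most $1$, so
$$\Pi(y)\,m(v_i)\le1+c_i\,\Pi(y)/\theta.\tag{13}$$
Taking $v=\mu$ and $c=0$ proves the assertion about $q$.

Next we bound the shortfalls for the two candidates of Algorithm 2. If $p'$ is the point mass on arm $i$, then $\Pi(\widehat\mu_i)\,\widehat m_i\le\widehat m_ie^{-\widehat m_i}\le1$.

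Suppose $(\theta,p'')$ comes from the maximization in Step 2, and let $z=\Pi(\widehat\mu(p''))>0$. The function $\theta\mapsto\theta(1+\log(z/\theta))$ is strictly increasing on $(0,z]$. Optimality of the grid point $\theta$ therefore forces $z<\theta+1/T\le2\theta$. Inequality (13), with $v=\widehat\mu$ and $c=b$, gives $z\,\widehat m_i\le1+2b_i\le25$ on the support of $p''$.

It remains to compare the indices. If $\Pi(\widehat\mu(q))<1/T$, then $J(q)\le1/T+\max_ib_i\le1/T+J(p')$. Otherwise, let $\theta_q$ be the largest grid point not exceeding $\Pi(\widehat\mu(q))$. At $(\theta_q,q)$, the objective of Step 2 is at least $\theta_q+\langle q,b\rangle\ge J(q)-1/T$. At its maximizer, that objective is at most $J(p'')$. In both cases, $J(p_t)\ge J(q)-1/T$. ∎
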